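# Finite identifiability of discrete conditional models from univariate pseudo-Gibbs marginals

Claude

*Autonomous unpublished manuscript*

**Abstract** A Gibbs sampler driven by incompatible conditionals has a stationary distribution for each scan order, and circularly related orders have the same univariate marginals. This article asks how much of the conditional model is recorded in these marginals when all scan orders are considered. For a compatible model they repeat a single list of marginal probabilities. We show that for a generic positive model with enough variables they retain every free parameter, including the interactions of highest order, and so determine the model up to finitely many possibilities. For $d$ binary variables this holds if and only if $d\ge5$. For variables with at most $n$ values it holds when $d\ge300\max\{n,8\}$, and it fails when every variable has $n$ values and $d<2n$. Thus the number of $n$-valued variables required is of exact order $n$.

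**Keywords** Dependency network · Generic identifiability · Incompatibility · Marginal distribution · Order effect · Scan order

## 1 Introduction

A distribution of many variables is often specified through one regression for each variable on all the others. Dependency networks (Heckerman et al. 2000) and fully conditional specification in multiple imputation (van Buuren et al. 2006) both take this route, and both draw from the regressions in turn. When the regressions are not the conditionals of one joint distribution, the procedure is a pseudo-Gibbs sampler (PGS), and its stationary distribution depends on the scan order. Chen et al. (2011) pooled the distributions of different orders, and Hughes et al. (2014) examined order effects in imputation. Muré (2019) and Takabatake and Akaho (2026) studied the stationary distribution of the random scan.

Kuo and Wang (2019) described the whole ensemble of $d!$ pseudo-Gibbs distributions. Their Proposition 3 states that circularly related scans share all univariate marginals. Their Theorem 6 balances the free parameters of the model against those of the ensemble. That balance uses the joint distributions, from which each conditional can be read off directly; Kuo and Wang (2023) showed how to compute them. Related inverse problems also rely on joint information. Dettmer et al. (2016) reconstructed an asymmetric Ising network from stationary moments of order up to three, and Dettmer and Berg (2018) used complete stationary configurations. Suppose instead that only the univariate marginals are kept, one list for each of the $(d-1)!$ circular classes. How many parameters survive? To our knowledge this question has not been considered.

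This paper shows that generically all of them survive once $d$ is large enough. The threshold for binary variables is exactly $d=5$ (Theorem 1). For variables with at most $n$ values, a constant multiple of $n$ variables is sufficient (Theorem 2), and this order cannot be lowered (Proposition 1). The results answer three questions: (1) can univariate summaries record interactions of every order? (yes, for generic models above the threshold, when they are compared across scans), (2) does the balance of parameters need the joint distributions? (not in that range), and (3) is incompatibility alone sufficient? (no, as Example 1 shows). Identification is proved up to finitely many possibilities; uniqueness is not claimed.

Several tools are borrowed. The Jacobian criterion is classical (Rothenberg 1971). The path expansion in Sect. 2 is a systematic-scan version of the duality for spin systems (Holley and Stroock 1979), and our inversion over subsets is that of random utility theory (Falmagne 1978). Section 3 uses the closed first-moment equations of voter-type models (Liggett 1985), and Lemma 3 is related to the Heaviside functions of Varchenko and Gelfand (1987).

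## 2 The binary pseudo-Gibbs marginals

We begin with notation for arbitrary discrete variables. Let $d\ge2$, and let $x_j$ take values in $\{0,\ldots,n_j-1\}$, $n_j\ge2$. We call the index $j$ a *site*, and set $N=\prod_j n_j$. The arrays $f=(f_1,\ldots,f_d)$ with $\sum_a f_j(a|x_{-j})=1$ form an affine space $\mathcal P$ of dimension
$$\nu=\sum_{j=1}^d (n_j-1)N/n_j .$$
Models are strictly positive unless stated otherwise. A property is *generic* in an affine space if it holds outside the zero set of a nonzero polynomial.

The transition matrix $T_j$ acts on functions by $(T_jh)(x)=\sum_a f_j(a|x_{-j})h(a,x_{-j})$. For a scan $u=(i_1,\ldots,i_d)$, let $T_u=T_{i_1}\cdots T_{i_d}$ and $\pi^u=\pi^uT_u$. The entries of $\pi^u$ are rational in $f$ and have no pole where 1 is a simple eigenvalue of $T_u$. This covers positive models. It also covers nonnegative models with acyclic dependence, for which a power of $T_u$ has rank one.

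Let $\mu_j^u$ be the stationary law just before $x_j$ is updated, and write $\mu[h]$ for the mean of $h$ under $\mu$. A variable changes only at its own update. Hence its marginal $\pi_j^u$ is the same throughout the sweep, and
$$\pi_j^u(a)=\mu_j^u[f_j(a|\cdot)].\tag{1}$$

Let $\Psi(f)=(\pi_j^u)_{u,j}$. A dot denotes the derivative along a direction $\dot f$, and we call $\dot f$ *invisible* at $f$ if $\dot\Psi=0$. The model is *finitely identifiable* if, for generic $f$, only finitely many positive models have the marginals $\Psi(f)$.

**Proposition 1** *(1) The model is finitely identifiable if and only if some $f$ has no nonzero invisible direction. (2) If every $n_j=n$, finite identifiability requires $(d-1)!\ge n^{d-1}$, and hence $d\ge2n$.*

*Proof* 1. Suppose the Jacobian of $\Psi$ has rank $\nu$ somewhere. The set $Z$ where it has smaller rank then has dimension less than $\nu$, and so has the Zariski closure of $\Psi(Z)$. The image of $\Psi$ has dimension $\nu$, so a generic $\Psi(f)$ avoids this closure. Every point of its fibre is then isolated, and a discrete semialgebraic set is finite. If the rank is always less than $\nu$, the constant rank theorem gives a continuum of models with the same marginals through each generic $f$.

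2. The map $\Psi$ has at most $(d-1)!\,d(n-1)$ free coordinates, while $\nu=d(n-1)n^{d-1}$. Also $(d-1)!\le(d/2)^{d-1}$. □

For the rest of this section the variables are binary and coded as $\pm1$. Let $\chi_S=\prod_{j\in S}x_j$, and parametrize the model by
$$E(x_j|x_{-j})=\sum_{R\ni j}\theta_j(R)\chi_{R\setminus j}.$$

*Example 1* Let $\theta_j(\{1,\ldots,d\})=t_j$ for distinct $t_j\in(-1,1)$, and let the other parameters be zero. The conditional odds ratios of any two conditionals differ, so the model is maximally incompatible. Nevertheless $\pi^u=2^{-d}(1+t_{i_d}x_1\cdots x_d)$, and every univariate marginal is uniform. Thus maximal incompatibility cannot replace genericity. It does not even guarantee $d!$ distinct pseudo-Gibbs distributions, since here there are only $d$.

We have $T_j\chi_S=\chi_S$ for $j\notin S$, and $T_j\chi_S=\sum_{R\ni j}\theta_j(R)\chi_{S\triangle R}$ for $j\in S$. Take a scan that ends with $i$ and read it backwards and periodically, obtaining a *list* headed by $i$. A *path* starts with $S=\{i\}$ and moves along the list. A site $j\notin S$ does nothing. A site $j\in S$ *acts*: it chooses $R\ni j$, replaces $S$ by $S\triangle R$, and multiplies the weight of the path by $\theta_j(R)$. The path ends when $S=\emptyset$.

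When $\max_j\sum_R|\theta_j(R)|<1$, iterating these identities expresses the stationary mean $m_i(u)$ of $x_i$ as the absolutely convergent sum of the path weights. Paths with $r$ actions give the terms of degree $r$.

Call a homogeneous polynomial a *leading form* if some linear combination of the $m_i(u)$ equals it up to terms of higher degree. If the gradients of some leading forms span $\mathbb R^\nu$ at $\theta$, then the Jacobian of $\Psi$ has rank $\nu$ at $t\theta$ for small $t>0$.

For five distinct sites $i,j,j',k,k'$, put $A=\{j,j'\}$, $B=\{k,k'\}$ and $b_A(S)=\theta_j(S)-\theta_{j'}(S)$. With $R=S\triangle S'$, put
$$c_A(S,S')=\begin{cases}b_A(R),& A\subseteq S,\ A\cap S'=\emptyset,\\ -\theta_j(R),& A\cap S=\{j\},\ A\cap S'=\{j'\},\\ \theta_{j'}(R),& A\cap S=\{j'\},\ A\cap S'=\{j\},\\ 0,&\text{otherwise.}\end{cases}$$
Define $b_B$ and $c_B$ in the same way.

**Lemma 1** *The following are leading forms:* $\theta_i(\{i\})$;
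$$\theta_i(S\cup i)\{\theta_j(S)-\theta_k(S)\},\qquad j,k\in S,\ i\notin S;\tag{2}$$
*and*
$$Q(i;A;B)=\sum_{\substack{S\not\ni i\\ S'\supseteq B}}\theta_i(S\cup i)\,c_A(S,S')\,b_B(S')+\sum_{\substack{S\cap(A\cup i)=\emptyset\\ A\subseteq S'\subseteq A\cup B}}\theta_i(S\cup i)\,c_B(S,S')\,b_A(S').$$

*Proof* The linear term of $m_i$ is $\theta_i(\{i\})$. The quadratic term is $\sum_S\theta_i(S\cup i)\theta_{l(S)}(S)$, over nonempty $S\not\ni i$, where $l(S)$ is the first member of $S$ in the list.

Let $j,k$ be consecutive in the list, and let $U$ be the set of sites after them and before the next $i$. Interchanging $j$ and $k$ and subtracting gives the sum of (2) over $\{j,k\}\subseteq S\subseteq\{j,k\}\cup U$. Möbius inversion in $U$ isolates each summand.

Next take the four lists that begin with $i$, then $A$ in either order, then $B$ in either order, and have a common continuation. Give $(j,j',k,k')$ the sign $+$, and change the sign with each interchange. A path cancels unless it has an action in $A$ and an action in $B$. The lowest terms therefore come from paths $\{i\}\to S\to S'\to\emptyset$ with exactly one action in each pair.

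Suppose the second action is in $A$. An action by $j$ is admissible in the order $(j,j')$ when $j'\notin S'$, and in the order $(j',j)$ when $j'\notin S$. Together with the corresponding rule for $j'$, this gives $c_A(S,S')$. The last action survives the difference only if $B\subseteq S'$, and then gives $b_B(S')$.

If the second action is in $B$, the path has passed $A$ without acting, so $S\cap A=\emptyset$. It must then return to $A$ without acting elsewhere, so $S'\subseteq A\cup B$. The same rules give the second sum. □

**Lemma 2** *Let $d\ge5$ and let $\theta$ be generic. If the linear forms and the forms (2) have zero derivative along $\dot\theta$, then there are numbers $\lambda$ and $\sigma_R$, $|R|=2$, such that*
$$\dot\theta_j(\{j\})=0,\qquad \dot\theta_j(R)=(-1)^{|R|+1}\lambda\,\theta_j(R)+\sigma_R1_{\{|R|=2\}}\quad(|R|\ge2).\tag{3}$$

*Proof* Logarithmic differentiation of (2) gives, for each $S$ with $2\le|S|\le d-1$, a number $\lambda_S$ such that
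$$\dot\theta_i(S\cup i)=\lambda_S\theta_i(S\cup i),\qquad \dot\theta_j(S)-\dot\theta_k(S)=-\lambda_S\{\theta_j(S)-\theta_k(S)\}.$$
For $3\le|S|\le d-1$, it follows that $e_S=(\lambda_{S\setminus j}+\lambda_S)\theta_j(S)$ does not depend on $j\in S$. For $4\le|U|\le d-1$ and distinct $j,k\in U$, computing $\lambda_{U\setminus\{j,k\}}-\lambda_U$ in two ways gives
$$\frac{e_{U\setminus k}}{\theta_j(U\setminus k)}-\frac{e_{U\setminus j}}{\theta_k(U\setminus j)}=e_U\left\{\frac1{\theta_k(U)}-\frac1{\theta_j(U)}\right\}.$$

For fixed $U$ this system generically has only the zero solution. It is enough to check this when $\theta_l(U)=2$ for one $l$, the other $\theta_j(U)$ equal 1, and the remaining parameters are generic. Any three indices other than $l$ then give a homogeneous $3\times3$ system whose determinant is a difference of distinct monomials in the reciprocals of the parameters. Hence $e_{U\setminus j}=0$ for $j\ne l$. Two equations involving $l$ now give $e_{U\setminus l}=e_U=0$.

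Because $d\ge5$, every $e_S$ occurs in such a system. Therefore $\lambda_{S\setminus j}=-\lambda_S$ throughout, so $\lambda_S=(-1)^{|S|}\lambda$, which yields (3). □

**Theorem 1** *A conditional model for $d$ binary variables is finitely identifiable from its univariate pseudo-Gibbs marginals if and only if $d\ge5$.*

*Proof* For $d\le4$ we have $(d-1)!<2^{d-1}$, and Proposition 1 applies. Let $d\ge5$. The derivatives of the cubics $Q$ along (3) are linear in $(\lambda,\sigma)$, with coefficients polynomial in $\theta$. By Lemmas 1 and 2, it suffices to find one $\theta$ at which they determine $(\lambda,\sigma)$.

Take generic parameters on the sets of size three. Let $\theta_d(R)=\kappa$ for all $R\ni d$ of size four, and set all other parameters to zero. Inspection of the two sums in $Q$ gives
$$\dot Q=\{3Q_3+O(\kappa)\}\lambda+\kappa\,\ell(\sigma).$$
Here $Q_3$ collects the terms that involve only sets of size three:
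$$Q_3=\sum_{r\in B}\Big\{\theta_i(\{i,j'\}\cup(B\setminus r))\,\theta_{j'}(A\cup r)\,b_B(B\cup j)-\theta_i(\{i,j\}\cup(B\setminus r))\,\theta_{j}(A\cup r)\,b_B(B\cup j')\Big\}.$$
The terms of $\ell$ arise when the first or second action uses a set of size two. In the two cases that we need,
$$\ell(\sigma)=\begin{cases}\sigma_A\{b_B(B\cup j)-b_B(B\cup j')\},& i=d,\\ -\sigma_{\{i,d\}}\,b_B(B\cup j'),& j=d.\end{cases}\tag{4}$$
After rescaling $\sigma$ and letting $\kappa\to0$, it is enough to show that the equations $3\lambda Q_3+\ell(\sigma)=0$ have only the zero solution.

The equations for $(i;\{d,j'\};\{k,k'\})$ and $(i;\{d,k\};\{j',k'\})$ involve only $\lambda$ and $\sigma_{\{i,d\}}$. The parameter $\theta_i(\{i,d,j'\})$ occurs in $Q_3$ for the second equation and in none of the other three coefficients. Their determinant is therefore a nonzero polynomial, and $\lambda=0$. The two cases of (4) then give $\sigma=0$. □

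Thus, for five binary variables, the 120 stationary means from the 24 circular classes retain all 80 parameters of a generic model.

## 3 The general discrete pseudo-Gibbs marginals

Let $n=\max_j n_j$ and assume $d\ge300\max\{n,8\}$. We construct a model with no invisible direction. Interchanges of commuting updates first confine invisible directions to a graph (Lemma 4). Additive models then remove the nonadditive directions (Lemma 5), and a perturbation removes the rest (Lemma 6).

Call each site with $n_j\ge4$ a *cell*. Group the other sites into pairs, also called cells, leaving at most one site over. Let $2^b$ be the least power of two that is at least $\max\{n,9\}$. Each cell has between 4 and $2^b$ states, and $2^b\le2\max\{n,8\}$. There are at least $(d-1)/2\ge8(2^{b+3}+2)$ cells. We can therefore deal them into parts $Y_k$, $k\in\mathbb Z_8$, of $s+2$ or $s+3$ cells each, with $s\ge2^{b+3}\ge8n$. A leftover site joins any part.

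Two sites are adjacent in the graph $G$ if their parts are at cyclic distance 2, 3 or 4. They are adjacent in the subgraph $H$ if the distance is 2 or 3. Let $\mathcal P_G$ be the affine space of models in which $f_j$ depends only on the $G$-neighbours of $j$.

The updates of two sites commute if neither kernel involves the other's variable. This also holds for signed kernels, and hence for derivatives of kernels. For a positive model, differentiating $\pi^uT_u=\pi^u$ gives $\dot\pi^uh=\sum_{r\ge0}\pi^u\dot T_uT_u^rh$. Consider scans $u=(\alpha,w,\omega)$ that differ only in the order $w$ of a block of commuting sites. They have the same $T_u$ and $\pi^u$. If $\sum_we_w=0$ and $C=\sum_we_wT_w$, then
$$\sum_we_w\,\dot\pi^{(\alpha,w,\omega)}h=\sum_{r\ge0}\pi^uT_\alpha\,\dot C\,T_\omega T_u^rh.\tag{5}$$

The next identity lets the scan order select a product of prescribed functions. Suppose some cells are numbered, and each has a set of *parents* among the earlier ones. Cells without parents are *roots*. Each cell $m$ has an old bit $y_m$ and a new bit $y_m'$. For an order $w$ of these cells, set
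$$F_c^w=1+\sum_{m\text{ parent of }c}\psi_{cm}\,\tilde y_m,\tag{6}$$
where $\tilde y_m=y_m'$ if $m$ precedes $c$ in $w$, and $\tilde y_m=y_m$ otherwise.

**Lemma 3** *Choose a parent $\tau(c)$ for every nonroot $c$. There is a family of signed orders $w$, depending only on $\tau$, such that for all numbers $p_c,q_c,\psi_{cm}$,*
$$\sum_w\pm\prod_c(p_c+q_cF_c^w)=\prod_{c\text{ root}}(p_c+q_c)\prod_{c\text{ nonroot}}q_c\,(y'_{\tau(c)}-y_{\tau(c)})\,\psi_{c,\tau(c)}.$$

*Proof* Arrange the roots in a fixed order. Insert the other cells by increasing number, placing $c$ immediately after $\tau(c)$ with sign $+$, or immediately before it with sign $-$. The sign of $w$ is the product of these signs.

The last insertion affects only the factor of the last cell $c$, and only through the bit of $\tau(c)$. Summing over its sign replaces that factor by $q_c(y'_{\tau(c)}-y_{\tau(c)})\psi_{c,\tau(c)}$, which is free of the other signs. Repeat with the preceding cell. □

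**Lemma 4** *For generic $f\in\mathcal P_G$, every invisible direction is tangent to $\mathcal P_G$.*

*Proof* Fix distinct nonadjacent sites $j,j'$. By rotating the labels of the parts, assume that they lie in $Y_0\cup Y_1$. Let $C=T_jT_{j'}-T_{j'}T_j$. The differences (5) for the block $\{j,j'\}$, with $h$ a function of one variable, vanish on invisible directions. They involve only $(\dot f_j,\dot f_{j'})$, and they vanish when $\dot f_j$ is free of $x_{j'}$ and $\dot f_{j'}$ is free of $x_j$.

They therefore define a linear map on a fixed quotient space, with coefficients rational in $f\in\mathcal P_G$. It suffices to construct one $f\in\mathcal P_G$ at which this map is injective.

1\. *The model.* Choose a site $o\in Y_7$. In each part choose $s$ cells that avoid $j,j',o$, and number them $1,\ldots,s$. The chosen cells in $Y_2,\ldots,Y_5$ form $X_1$, and those in $Y_6,Y_7,Y_0,Y_1$ form $X_2$. The remaining sites form $W$, which consists of at most 25 cells or single sites. Match the parts as $2\leftrightarrow4$, $3\leftrightarrow5$, $6\leftrightarrow0$ and $7\leftrightarrow1$. The parents of cell number $l$ are the cells $1,\ldots,l-1$ of the matched part.

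Give each chosen cell $c$ a nonconstant bit $y_c(x_c)$ and a nowhere zero function $\beta_c(x_c)$ that sums to zero on both level sets of the bit. For a single site, split its values into two sets of size at least two. For a pair, let $y_c$ depend on the first site and $\beta_c$ on the second.

Update cell $c$ from the density $1+\epsilon_c\beta_c(x_c)F_c$ relative to the uniform law, where $F_c$ is (6) evaluated at the current bits. In a pair, the first site is uniform and the two sites are updated consecutively. Take $\epsilon_c=\epsilon$ on $X_1$ and a fixed small $\epsilon_c=\delta>0$ on $X_2$. Whatever the current state, the new bit of a cell has the law induced by the uniform distribution.

All sites of $W$ are uniform, except that
$$f_o(a|x)=\frac1{n_o}+\epsilon\,(1_{\{a=1\}}-1_{\{a=0\}})\,h_0(x),\qquad h_0=\prod_{c\in X_1}\beta_c(x_c).$$

It remains to choose the $\psi_{cm}$. Encode the state of each cell, and of any leftover site, by $b$ binary digits. Cell number $l$ has $l-1$ parents. For $2\le l<s$, it can be assigned up to $\lfloor\log_2(l-1)\rfloor$ digits, with its functions $\psi_{cm}$ running through the indicators of all values of those digits. One part can test in this way
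$$\sum_{l=1}^{s-2}\lfloor\log_2l\rfloor\ge(s-2)(b+3)-2^{b+4}\ge(s+25)b$$
digits, because $b\ge4$ and $s\ge2^{b+3}$.

Let each part test the chosen cells of the opposite part. Let the parts of $X_2$ also test $W$; this is possible because each site is adjacent to at least one of those four parts. For cell $s$ of $Y_4$, let the $\psi_{cm}$ run through a basis of the centred functions of $x_j$ and a basis of the centred functions of $x_{j'}$. For cell $s$ of the other parts, put $\psi_{cm}=1$.

The resulting model lies in $\mathcal P_G$. For any configuration $\xi$ and any $\vartheta$ in these two bases, there is a choice of $\tau$ such that
$$\prod_{c\in X_1}\psi_{c,\tau(c)}=1_{\{x_{X_2}=\xi_{X_2}\}}\,\vartheta,\qquad \prod_{c\in X_2}\psi_{c,\tau(c)}=1_{\{x_{X_1\cup W}=\xi_{X_1\cup W}\}},\tag{7}$$
where the products omit the roots.

2\. *The scans.* Let $w_1,w_2$ be orders of $X_1,X_2$. Take $\alpha=(W\setminus\{j,j',o\},w_2)$, $\omega=(w_1,o)$ and $h=1_{\{x_o=1\}}$ in (5). Write $z$ for the new values on $X_1$, and $|X_1|$ for the number of its cells.

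Expand the product of the update densities in $T_{w_1}h_0$. The $F_c$ depend on $z$ only through its bits, so every term in which some $\beta_c(z_c)$ occurs only once averages to zero. Hence
$$T_{w_1}h_0=\epsilon^{|X_1|}\phi_{w_1},\qquad \phi_{w_1}=E_z\prod_{c\in X_1}\beta_c(z_c)^2F_c^{w_1},$$
with $z$ uniform. Divide (5) by $\epsilon^{|X_1|+1}$ and let $\epsilon\to0$. The limit is
$$\mu_{w_2}\dot C\Big(I+\sum_{r\ge0}T_\omega T_u^rT_\alpha T_jT_{j'}\Big)\phi_{w_1},\qquad \mu_{w_2}=\pi^uT_\alpha,\tag{8}$$
where $\dot C$ is applied termwise and all transition matrices are taken at $\epsilon=0$. Only $\phi_{w_1}$ now depends on $w_1$. It is enough to prove injectivity for these limits.

3\. *Summing over $w_1$.* Let $k_m$ be the number of cells $c$ with $\tau(c)=m$. By Lemma 3 and (7), a signed sum of the $\phi_{w_1}$ equals $\rho(x_{X_1})1_{\{x_{X_2}=\xi_{X_2}\}}\vartheta$, where
$$\rho(x_{X_1})=\prod_{m\in X_1}E_z\big[\beta_m(z_m)^2\{y_m(z_m)-y_m(x_m)\}^{k_m}\big].$$
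Each integrand has one sign and is not identically zero, so $\rho$ never vanishes. Since $\vartheta$ is centred, $T_jT_{j'}$ annihilates this signed sum, and the series in (8) disappears.

4\. *Summing over $w_2$.* At $\epsilon=0$, the variables in $X_1\cup W$ are uniform when $X_2$ is updated. They are independent of the old bits $\bar y_m$ of $X_2$, which are mutually independent and nondegenerate. Thus
$$\mu_{w_2}(x)=N^{-1}E_{\bar y}\prod_{c\in X_2}\{1+\delta\beta_c(x_c)F_c^{w_2}\}.$$
By Lemma 3 and (7), a signed sum of these measures is $\rho'(x_{X_2})1_{\{x_{X_1\cup W}=\xi_{X_1\cup W}\}}$. Up to a nonzero constant, $\rho'$ is a product of factors $1+\delta\beta_c$, $\beta_c$ and $E\{y_m(x_m)-\bar y_m\}^{k_m}$. None of them vanishes.

5\. *Conclusion.* The matrix $\dot C$ commutes with multiplication by functions free of $x_j,x_{j'}$. So if all the limits (8) vanish, then $(\dot C\vartheta)(\xi)=0$ for all $\xi$ and $\vartheta$. For centred $\vartheta(x_j)$ we have $\dot C\vartheta=(I-T_{j'})\dot T_j\vartheta$, so $\sum_a\vartheta(a)\dot f_j(a|x_{-j})$ is free of $x_{j'}$. As $\sum_a\dot f_j(a|\cdot)=0$, the array $\dot f_j$ itself is free of $x_{j'}$. The same argument applies with $j$ and $j'$ exchanged. □

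A function is *additive* if it is a sum of functions of single variables. Let $\mathcal V\subset\mathcal P_G$ consist of the models in which each $f_j(a|\cdot)$ is additive in the $H$-neighbours of $j$. Stack the indicators $1_{\{x_v=a\}}$, $a\ne0$, in a vector $\mathbf x$. The conditional probabilities of the nonzero values can then be written as $\gamma+K\mathbf x$, where the diagonal blocks of $K$ are zero.

By (1), the vector $m$ of marginal probabilities satisfies $m=\gamma+Km$. Generically $I-K$ is invertible, and then $m$ does not depend on the scan.

**Lemma 5** *For generic $f\in\mathcal V$ and every site $i$, a function $h$ of the $G$-neighbours of $i$ is additive if $\mu_i^u[h]=0$ for all $u$.*

*Proof* Differences $\mu_i^u[h]-\mu_i^{u'}[h]$ vanish on additive functions. It therefore suffices, for each $i$, to give one acyclic model in $\mathcal V$ for which these differences detect every nonadditive $h$. Assume $i\in Y_0$, so that its $G$-neighbours are $Y_2\cup\cdots\cup Y_6$.

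Let a source in $Y_7$ take the values 1 and 0 with probabilities $1/3$ and $2/3$. Let a relay in $Y_1$ copy the indicator that the source equals 1. For each $a=1,\ldots,n-1$, choose an *early* and a *late* marker in each of $Y_1$ and $Y_7$, all distinct from each other and from the source and relay. Markers in $Y_1$ copy the source, and markers in $Y_7$ copy the relay.

Sites in $Y_3,Y_4,Y_6$ use the markers in $Y_1$, and sites in $Y_2,Y_5$ use those in $Y_7$. Such a site takes the value $a\ne0$ with probability $1/(2n)$ times the sum of its two marker bits for $a$. All other sites are uniform. This model belongs to $\mathcal V$.

Scan the early markers, the source, the relay and the late markers in this order, and put $i$ last. Let $Z_0,Z_1,Z_2$ be the source bits of the current sweep and of the two preceding sweeps. An early marker changes from $Z_2$ to $Z_1$, and a late marker from $Z_1$ to $Z_0$. Given these bits, the neighbours of $i$ are independent.

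Expand $h$ in the monomials $\prod_{v\in S}1_{\{x_v=a_v\}}$ with all $a_v\ne0$. Suppose that a monomial of maximal degree $k\ge2$ has a nonzero coefficient. Associate one $v\in S$ with its early marker for $a_v$, and each other $v\in S$ with its late marker for $a_v$. Place each $v$ after or before its marker, with no other marker in between, and take the alternating sum over the $2^k$ placements.

A monomial cancels unless it contains every factor of the chosen one, so by maximality only the chosen one survives. Its coefficient is multiplied by
$$(2n)^{-k}E\big[(Z_1-Z_2)(Z_0-Z_1)^{k-1}\big]=(2n)^{-k}\,\tfrac29\left\{\tfrac23(-1)^{k-1}-\tfrac13\right\}\ne0.$$
Hence $h$ is detected. □

**Lemma 6** *For generic $f\in\mathcal P_G$, no nonzero direction tangent to $\mathcal P_G$ is invisible.*

*Proof* For each site $v$ and each value $a\ne0$, choose two pairs $\{k,k'\}$ of sites in the part opposite to that of $v$. For fixed $v$, take all these pairs to be disjoint. Let $g_v(a|x)$ be the sum of $1_{\{x_k=x_{k'}=1\}}$ over the two pairs, and let $g_v(0|x)=-\sum_{a\ne0}g_v(a|x)$. Then $g$ is tangent to $\mathcal P_G$.

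Take a generic positive $f^0\in\mathcal V$, and consider $f^t=f^0+tg$. If the lemma fails, the Jacobian restricted to $\mathcal P_G$ is rank deficient along this line. Its entries are rational in $t$, so there is a polynomial family of invisible directions $\dot f^t=\dot f^0+t\dot f^{(1)}+\cdots$, tangent to $\mathcal P_G$, with $\dot f^0\ne0$.

Differentiate (1) at $f^t$ along $\dot f^t$. Because $f_i^0$ is additive and all univariate marginals have zero derivative, $\dot\mu_i^u[f_i^0]=0$. Therefore
$$\mu_i^u[\dot f_i^t]+t\,\dot\mu_i^u[g_i]=0.\tag{9}$$
At $t=0$, Lemma 5 shows that $\dot f^0$ is additive. Write it as $\dot\gamma+\dot K\mathbf x$, where $\dot K$ has zero diagonal blocks.

Let $q(u)$ have entries $q_{v,a}(u)=\mu_v^u[g_v(a|\cdot)]$, evaluated at $f^0$. By (1), the derivative of $m$ in $t$ at zero is $(I-K)^{-1}q(u)$. With $L=\dot K(I-K)^{-1}$, the coefficient of $t$ in (9) reads
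$$\{Lq(u)\}_i+\mu_i^u[\dot f_i^{(1)}]+\dot\mu_i^u[g_i]=0.\tag{10}$$
Here all terms are evaluated at $f^0$, and $\dot\mu$ is taken along $\dot f^0$.

Fix $v\ne i$ and $a\ne0$, and choose a pair $\{k,k'\}$ for $(v,a)$ that avoids $i$. Start the scan at $i$, keep $v,k,k'$ consecutive, and let $\Delta$ be the signed sum over their orders
$$(v,k,k')-(k,v,k')-(k',v,k)+(k',k,v).$$
These three updates commute at $f^0$, so $\Delta$ annihilates the second term of (10).

By (5), $\Delta$ also annihilates the third term, provided that the derivative of $[[T_v,T_k],T_{k'}]$ is zero. The term containing $\dot T_{k'}$ vanishes because $[T_v,T_k]=0$. The term containing $\dot T_k$ vanishes because $\dot T_k$ and $T_v$ both commute with $T_{k'}$. By additivity, $\dot T_v$ is the sum of an operator commuting with $T_k$ and one commuting with $T_{k'}$, so its term vanishes too.

Thus $\{L\Delta q\}_i=0$. For sites $l\notin\{v,k,k'\}$ we have $\Delta q_l=0$. Since $g_k$ is free of $x_{k'}$, the vector $q_k$ depends only on whether $v$ precedes $k$ in the block, and so $\Delta q_k=0$. Likewise $\Delta q_{k'}=0$. Finally, if $\mu$ is the law just before the block, then
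$$\Delta q_{v,a'}=\mu\big[(I-T_k)(I-T_{k'})g_v(a'|\cdot)\big].$$
This is zero for $a'\ne a$. For $a'=a$ it equals
$$\mu\big[\{1_{\{x_k=1\}}-f^0_k(1|x)\}\{1_{\{x_{k'}=1\}}-f^0_{k'}(1|x)\}\big].$$

This last quantity is generically nonzero on $\mathcal V$. Indeed, if $k$ and $k'$ copy a common random bit from an $H$-adjacent site, it equals $E(Z_1-Z_0)^2>0$.

It follows that every off-diagonal block of $L$ is zero. Comparing diagonal blocks in $\dot K=L(I-K)$ gives $L=0$, and hence $\dot K=0$. Equation (9) at $t=0$ then gives $\dot\gamma=0$. This contradicts $\dot f^0\ne0$. □

**Theorem 2** *If $2\le n_j\le n$ for all $j$ and $d\ge300\max\{n,8\}$, then the conditional model is finitely identifiable from its univariate pseudo-Gibbs marginals. In particular, these marginals have the same number $\nu$ of free parameters as the model.*

*Proof* Choose a positive $f\in\mathcal P_G$ that is generic for both Lemmas 4 and 6. An invisible direction at $f$ is tangent to $\mathcal P_G$ by the first lemma, and is zero by the second. The Jacobian of $\Psi$ therefore has rank $\nu$, and Proposition 1 applies. □

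## 4 Conclusions

Univariate consistency holds within each circular class of scans. The differences between classes are informative: for a generic model with $d\ge5$ binary variables, or with $d\ge300\max\{n,8\}$ variables of at most $n$ values, they and the marginals themselves carry every parameter. In these ranges some $\nu$ marginal probabilities already form local coordinates for a generic model. The marginals then also determine the whole ensemble of joint pseudo-Gibbs distributions up to finitely many possibilities.

The results concern exact stationary probabilities. The proofs extract high-order differences between scans, which may be very small, and they give no bound on the simulation effort needed to recover a model.

Two questions remain open. The first is whether the finite set of candidate models is generically a single point. The second is the exact threshold for $n>2$. The constant 300 has not been optimized, while Proposition 1 and Stirling's formula require $d\ge(e-o(1))n$ for $n$-valued variables. Theorem 1 suggests that the counting condition $(d-1)!\ge n^{d-1}$ may be sufficient for every $n$.
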